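# SVARs with autonomous breaks: Identification without stability restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian structural vector autoregressions (SVARs) with recurrent breaks in which the coefficients of different equations, or the responses to different shocks, change independently of one another. No zero, sign or stability restriction is imposed. If the coefficients are bounded, the distribution of the reduced form across regimes globally identifies, up to sign and label, the distribution of every equation whose coefficients span at least three dimensions. The number three is sharp, and we describe all equivalent models. Without boundedness, an equation of an $n$-variable system is identified if it is non-normal in at least $2n-1$ directions. If such an equation is only assumed independent of the rest of the system, at most $n$ candidates of this kind remain. When all equations are identified, so is the conditional distribution of the rotation matrix given the reduced form, though in general not its realization. For i.i.d. regimes with known dates and a sufficient fixed length, a compact stationary parameter space and a normalization, we show that the influence of the prior then vanishes as regimes accumulate.

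## I Introduction

Breaks are usually made to identify an SVAR by naming something that does not break. Identification through heteroskedasticity holds the impact responses fixed up to scale. Bacchiocchi and Kitagawa (2024, henceforth BK) let the responses change and ask the researcher for a list of coefficients that are zero or stable. With $n$ variables and $s$ regimes, their order condition requires $sn(n-1)/2$ such restrictions, and their rank conditions deliver local identification. With fewer restrictions the model is set identified, and Bayesian conclusions depend on a prior for the rotation matrix that the data do not revise. Stability is often the very point in dispute: BK drop all equality restrictions from the last two models of their application.

This paper shows that no coefficient has to be stable, provided that breaks recur and are *autonomous*. By this we mean that the coefficient vectors of different equations are independent random variables across regimes. Their distributions are unknown, the system may be fully simultaneous, and the shocks are Gaussian.

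Our first and main result is a unique factorization theorem. The reduced form of a regime reveals a sum of independent rank-one matrices, one for each equation. If the coefficients are bounded, the law of this sum determines the law of every summand whose underlying vector spans at least three dimensions. We also determine exactly what is identified about the other summands.

The second result removes boundedness. An equation is identified if it is non-normal in at least $2n-1$ directions, with no moment assumption. It is also identified if its second moment matrix differs from each of the others by a matrix of rank at least $4n-3$.

The third result asks for autonomy of one equation only, say the policy rule. The other equations may move together in any way. At most $n$ laws that are non-normal in $2n-1$ directions can then be the law of that equation.

The fourth result concerns inference. Take i.i.d. regimes of a fixed length above an explicit bound, a compact set of stationary parameters, and a normalized model identified by the first result. The law of the coefficients is then consistently estimable. Every hierarchical prior with this law in its support leads to the same limiting posterior for the parameters of each regime.

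These results have limits. They need many regimes, so they do not help with a single break. They identify distributions and conditional distributions, and in general not the realized responses of a given regime. Autonomy is also a substantive assumption, which a volatility factor common to all shocks would violate.

### I.1 Related literature

The closest econometric work is BK, which builds on Bacchiocchi and Fanelli (2015), Magnusson and Mavroeidis (2014) and Rubio-Ramírez, Waggoner and Zha (2010). Identification from changing variances (Sentana and Fiorentini, 2001; Rigobon, 2003; Lewis, 2021; Milunovich, 2026) or from non-Gaussian shocks (Comon, 1994) keeps the impact directions fixed. Masten (2018) identifies distributions of random coefficients in simultaneous equations using excluded instruments. The lasting influence of the prior on the rotation is analysed by Baumeister and Hamilton (2015) and Giacomini and Kitagawa (2021).

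Autonomy goes back to Haavelmo (1944), and independence across equations is a standard feature of SVAR priors (Sims and Zha, 1998). The idea of using independent changes for identification comes from causal discovery: see Ghassami et al. (2018), Huang et al. (2020) and Guo et al. (2023). Geiger and Heckerman (2002) characterize the Wishart law by parameter independence under every recursive ordering. These papers consider recursive systems, so the choice is among finitely many orderings. Here the rotation ranges over the whole orthogonal group and may differ in every regime. Ni (2026) reviews approaches that let causal effects vary while holding the error covariance fixed.

Factorizations of probability laws are far from unique in general (Linnik and Ostrovskii, 1977). Separating convolution factors through the zero sets of their transforms is an idea from blind deconvolution (Lane and Bates, 1987). Our contribution to that method is to show that, for bounded rank-one summands spanning at least three dimensions, any piece of the zero set determines the whole factor. For unbounded laws we use an exterior-algebra form of the multilinearity behind the mixed characteristic polynomial of Marcus, Spielman and Srivastava (2015). The consistency argument follows Kiefer and Wolfowitz (1956).

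Section II sets up the model and Section III studies identification. Sections IV and V treat estimation and inference, and Section VI concludes. Appendix A contains the proofs and Appendix B the examples.

## II Econometric framework: SVAR with recurrent breaks

Break dates are known. In regime $p$, the $n$-vector $y_t$ satisfies

$$A_{p0}y_t=a_p+\sum_{i=1}^{l}A_{pi}y_{t-i}+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. } N(0,I_n),\tag{1}$$

with $A_{p0}$ invertible. Put $A_{p+}=(a_p,A_{p1},\dots,A_{pl})$ and $\theta_p=(A_{p0},A_{p+})$. The reduced form is $\phi_p=(B_{p+},\Sigma_p)$, where $B_{p+}=A_{p0}^{-1}A_{p+}$ and $\Sigma_p=(A_{p0}'A_{p0})^{-1}$. With $\Sigma_{p,tr}$ the Cholesky factor of $\Sigma_p$, we have $A_{p0}=Q_p'\Sigma_{p,tr}^{-1}$ for an orthogonal matrix $Q_p$.

**Condition 1 (Recurrent breaks).** The sequence $(\theta_p)$ is stationary, ergodic and independent of the shocks.

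This condition is maintained throughout. It implies that the sequence of reduced forms reveals the marginal law of $\phi_p$. Section III uses only that law, so the regimes may be serially dependent, or may be units of a panel. We drop the index $p$ when possible.

## III Theory of identification

### III.1 Identification

As in BK, let $G(\theta)$ be a $g\times n$ transformation with $G(Q'\theta)=G(\theta)Q$ for every orthogonal $Q$. Its column $b_j$ belongs to shock $j$. There are two leading cases.

- In the *equation form*, $G=\theta'$ and $g=n(l+1)+1$. Then $b_j$ contains all coefficients of equation $j$.
- In the *response form*, $G$ stacks the impulse response matrices at horizons $0,\dots,h$, with $h\le l$. For $h=0$, $G=A_0^{-1}$.

The matrix

$$K=GG'=\sum_{j=1}^n b_jb_j'\tag{2}$$

is a function of $\phi$. For $G=A_0^{-1}$ it equals $\Sigma$. In the equation form it equals $(I_n,B_+)'\Sigma^{-1}(I_n,B_+)$, and so it also determines $\phi$. We call two models *equivalent* if they give $K$ the same law.

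Signs are a normalization. We write $b\simeq c$ if $bb'$ and $cc'$ have the same law. This says that $b$ and $c$ have the same law once a common rule selects their signs.

### III.2 Identifying restrictions

**Condition 2 (Autonomy).** The columns $b_1,\dots,b_n$ are mutually independent.

The economic content of this condition depends on the choice of $G$. It places no restriction on dependence within a column.

**Definition 1 (Global identification).** Under Condition 2, shock $j$ is *globally identified* if every equivalent model with independent columns $c_1,\dots,c_n$ has some $c_k\simeq b_j$. The model is globally identified if the $c_k$ can always be ordered so that $c_j\simeq b_j$ for all $j$.

**Definition 2 (Non-normal dimension).** Consider the subspaces $N\subset\mathbb R^g$ such that, for every $x\in N$, the variable $(x'b)^2$ is distributed as a nonnegative multiple of $\chi^2_1$. The multiple may be zero. Let $d(b)$ be the smallest codimension of such a subspace. We say that $b$ is non-normal in $d(b)$ directions.

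Let $U(b)$ be the linear span of the support of $b$. If $b$ is bounded, then $d(b)=\dim U(b)$. In that case $d(b)\ge3$ holds whenever three coefficients have a joint density, or $b$ switches among three linearly independent values. A Student vector with nonsingular scale has $d(b)=g$. A normal vector has $d(b)\le1$.

### III.3 Conditions for identification

*Bounded coefficients*

**Theorem 1 (Unique factorization).** Let $b_1,\dots,b_n$ be independent bounded random vectors in $\mathbb R^g$, and let $c_1,\dots,c_m$ be another such family. Then $\sum_j b_jb_j'$ and $\sum_k c_kc_k'$ have the same law if and only if all of the following hold.

(a) There is a bijection $\pi$ from $\{j:d(b_j)\ge3\}$ to $\{k:d(c_k)\ge3\}$ with $c_{\pi(j)}\simeq b_j$.

(b) For every subspace $U$ of dimension one or two, the sums $\sum_{j:U(b_j)=U}b_jb_j'$ and $\sum_{k:U(c_k)=U}c_kc_k'$ have the same law after their means are subtracted.

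(c) $\sum_j E[b_jb_j']=\sum_k E[c_kc_k']$.

*Proof.* In Appendix A.

No relation among $n$, $m$ and $g$ is needed. Also, any model equivalent to a bounded one is bounded, because $\|c_k\|^2\le\operatorname{tr}K$.

**Corollary 1.** Under Condition 2 with bounded columns, every shock with $d(b_j)\ge3$ is globally identified. If this inequality holds for all shocks but at most one, the model is globally identified.

*Proof.* Apply part (a) and cancel the Laplace transforms of the matched summands. If one summand remains on each side, their transforms agree. ∎

Example B.1 shows that three cannot be replaced by two. Whether a coefficient of an identified shock is zero or stable can be read from its law, so such restrictions become conclusions.

Part (b) contains a form of identification through heteroskedasticity. If $b_j=\sigma\beta$ with $\beta\neq0$ fixed and $\sigma^2$ nonconstant, every equivalent model has a column confined to the line through $\beta$. This remains true when the other columns change direction.

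*Unbounded coefficients*

**Theorem 2.** Under Condition 2, shock $j$ is globally identified if either

(a) $d(b_j)\ge 2n-1$, or

(b) the matrices $M_k=E[b_kb_k']$ are all finite and $\operatorname{rank}(M_j-M_k)\ge4n-3$ for every $k\ne j$.

If all shocks but at most one satisfy (a) or (b), the model is globally identified.

*Proof.* In Appendix A.

In the equation form, one lag gives $g\ge2n-1$ and three lags give $g\ge4n-3$. Part (b) can be used for normally distributed coefficients. Example B.2 shows that some condition is needed, but we do not claim that these two thresholds are sharp.

**Corollary 2 (Law of the rotation).** If shock $j$ is globally identified, so is the joint law of $(b_jb_j',K)$. If the model is globally identified in the equation form, so is the conditional law of $Q$ given $\phi$, up to the order and signs of its columns.

*Proof.* The matrix $K-b_jb_j'$ is independent of $b_j$, and its Laplace transform is the quotient of two identified transforms. For the second claim, the column laws give the law of $\theta$ by independence, and $(\phi,Q)$ is a function of $\theta$. ∎

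*A single autonomous shock*

We now drop Condition 2. Call a random vector $c$ a *candidate* if $K$ has the law of $cc'+R$, where $R$ is independent of $c$, positive semidefinite and of rank at most $n-1$. If $b_1$ is independent of $(b_2,\dots,b_n)$, then $b_1$ is a candidate.

**Theorem 3.** Fix the law of $K$.

(a) Up to $\simeq$, at most $n$ candidates satisfy $d(c)\ge2n-1$.

(b) Suppose that $K$ is bounded and $b$ is a candidate with $d(b)\ge3$. If $c_i$ are candidates and $c_ic_i'\to bb'$ in law, then $c_i\simeq b$ for all large $i$.

*Proof.* In Appendix A.

In part (a), an economic criterion has to choose among at most $n$ alternatives, as it does when labelling statistically identified shocks. Part (b) gives local identification under the weaker dimension condition.

## IV Estimating SVARs with autonomous breaks

### IV.1 Regimes of fixed length

The individual reduced forms need not be estimated consistently. Suppose that the $\theta_p$ are i.i.d. with law $F$ and that each regime has $T$ observations. Let $Y_p$ collect these observations and $X_p$ the $l$ preceding ones. Write $f(Y|X,\theta)$ for the conditional density implied by (1), and put

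$$f_F(Y|X)=\int f(Y|X,\theta)\,F(d\theta).$$

Call $\theta$ *stationary* if $\det(A_0-\sum_iA_iz^i)\neq0$ for $|z|\le1$.

**Theorem 4 (Short regimes).**

(a) Among models with $G=A_0^{-1}$ and bounded independent columns, the joint law of three reduced-form errors from one regime determines the columns with $d(b_j)\ge3$, up to $\simeq$ and order.

(b) Let $T>n(2l+1)$. Among laws $F$ on a compact set of stationary points, the function $f_F$ determines the law of $\phi$.

*Proof.* In Appendix A.

Part (a) applies when the reduced-form errors can be recovered, for instance when $B_+$ is constant. Three observations per regime then suffice for any $n$.

### IV.2 A moment estimator

Let $e_1,\dots,e_g,\tilde e_1,\dots,\tilde e_g$ be a basis of $\mathbb R^{2g}$. To a symmetric matrix $M$ associate the exterior two-form

$$\omega(M)=\sum_{i,k}M_{ik}\,e_i\wedge\tilde e_k .$$

Forms of even degree commute under the wedge product. The coordinates of $\omega(K)^m/m!$ are, up to sign, the $m\times m$ minors of $K$. Under Condition 2, if $K$ has finite moments of order $n$, Lemma 6 gives the polynomial identity

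$$\sum_{m=0}^n\frac{(-1)^m}{m!}E[\omega(K)^m]\,t^{n-m}=\prod_{j=1}^n\big(t-\omega(M_j)\big).\tag{3}$$

Given $K_1,\dots,K_s$, replace the expectations on the left by sample means. Let $\hat M_1,\dots,\hat M_n$ be positive semidefinite matrices minimizing the Euclidean distance between the coefficients of the two sides.

**Corollary 3.** Suppose that Condition 2 holds and every shock satisfies Theorem 2(b). Suppose also that the $K_p$ are observed and i.i.d., with $E\|K\|^{2n}<\infty$. Then, after reordering, $\hat M_j-M_j=O_P(s^{-1/2})$.

*Proof.* In Appendix A.

In the response form, the diagonal of $M_j$ contains the mean squared responses to shock $j$. These give its contribution to the average forecast error variance.

## V Drawing inference in SVARs with autonomous breaks

We keep the sampling scheme of Section IV.1 and use the equation form. Let $\Theta$ be a compact set of stationary points. Let $\mathcal F$ be a weakly closed set of laws on $\Theta$ that satisfy Condition 2, and let $F_0\in\mathcal F$ be the true law. As a normalization, no other member of $\mathcal F$ has the same columns as $F_0$ up to $\simeq$ and order. Inference uses the likelihood $\prod_{p\le s}f_F(Y_p|X_p)$.

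We assume that $X_p$ depends only on the parameters and shocks of earlier regimes, and that $(X_p,Y_p)$ is stationary and ergodic with finite second moments. Such a solution of (1) exists for all large $T$, since the $T$-th powers of the companion matrices are then uniform contractions on $\Theta$.

**Theorem 5 (Vanishing influence of the prior).** In this setting, let $T>n(2l+1)$ be fixed. Suppose that under $F_0$ all equations but at most one have $d(b_j)\ge3$. Let $\Pi$ be any prior on $\mathcal F$ with $F_0$ in its weak support. Then the following hold almost surely as $s\to\infty$.

(a) Every maximum likelihood estimator of $F$ converges weakly to $F_0$.

(b) The posterior probability of every weak neighbourhood of $F_0$ tends to one.

(c) For each fixed $p$, the posterior of $\theta_p$ converges weakly to

$$\frac{f(Y_p|X_p,\theta)\,F_0(d\theta)}{f_{F_0}(Y_p|X_p)}.\tag{4}$$

*Proof.* In Appendix A.

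The law (4) does not involve $\Pi$. It is the true conditional distribution of $\theta_p$ given the data. Uncertainty about $Q_p$ generally remains, but the weights on the rotations are learned from the other regimes.

## VI Conclusion

Recurrent breaks can identify an SVAR in distribution even when every coefficient breaks. For bounded coefficients it is enough that the equations change independently and that all but one span at least three dimensions. The conditional law of the rotation then becomes an estimable part of the model. We have not determined whether three non-normal directions also suffice for unbounded coefficients when $n\ge3$, nor the convergence rates in Theorem 5.

## Appendix A: Proofs

### A.1 Transforms and their zeros

Let $S_i$ be the space of homogeneous polynomials of degree $i$ in $b\in\mathbb R^g$. We identify a vector $x$ with the linear form $x'b\in S_1$, and a symmetric matrix $\Omega$ with $b'\Omega b\in S_2$. Thus $x^2$ corresponds to $xx'$. A prime never includes complex conjugation. For a finite measure $\mu$ and a polynomial $P$, put

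$$\langle P\rangle=\int P(b)\,e^{b'\Omega b}\,\mu(db).$$

We use two settings.

- In the *complex setting*, $\mu$ is a complex measure with compact support, $\Omega$ is any complex symmetric matrix, and polynomials have complex coefficients.
- In the *real setting*, $\mu$ is a signed measure, $\Omega$ is negative definite, and polynomials have real coefficients.

In both, $\langle P\rangle$ is analytic in $\Omega$, and its derivative in the direction $q\in S_2$ is $\langle Pq\rangle$.

If $\mu$ is the law of a random vector $b$, write $L_b=\langle1\rangle$. Similarly, write $L_K=E\,e^{\operatorname{tr}\Omega K}$. By uniqueness of Laplace transforms, $L_b=L_c$ if and only if $b\simeq c$. Under Condition 2, $L_K=\prod_jL_{b_j}$.

A *sheet* $Z$ is a connected smooth analytic hypersurface of an open set of matrices. Its tangent space $\mathcal T\subset S_2$ at a point is the kernel of a linear functional $\ell$. Its *normal* is the bilinear form $(\alpha,\beta)\mapsto\ell(\alpha\beta)$ on $S_1$, defined up to scale. We shrink sheets freely, and always so that the normal has constant rank $r\ge1$. Its kernel is denoted by $N\subset S_1$.

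If $\langle1\rangle$ vanishes on $Z$, then $\nu(\alpha,\beta)=\langle\alpha\beta\rangle$ is a multiple of the normal. We say that $\langle1\rangle$ vanishes *simply* if $\nu$ is nowhere zero on $Z$. In that case $\mathcal T=\{q:\langle q\rangle=0\}$.

**Lemma 1.** In the complex setting, let $\langle1\rangle\not\equiv0$ vanish on a sheet $Z$. Then for some polynomial $P$ the transform of $P\mu$ vanishes simply on a smaller sheet. If $r\ge2$, one can take $P=1$.

*Proof.* Let $k\ge1$ be the least order of a derivative of $\langle1\rangle$ that is not identically zero on $Z$. Differentiating the derivatives of order $k-1$ along $Z$ shows that $\langle q_1\cdots q_k\rangle=0$ whenever some $q_i$ is tangent. Hence

$$\langle q_1\cdots q_k\rangle=\lambda\,\ell(q_1)\cdots\ell(q_k),$$

with $\lambda\ne0$ at some point. There choose $q$ with $\ell(q)\ne0$, and take $P=q^{k-1}$. If $k\ge2$, factoring $\alpha^2\beta^2q^{k-2}$ in two ways gives $\ell(\alpha^2)\ell(\beta^2)=\ell(\alpha\beta)^2$ for all $\alpha,\beta$. This forces $r=1$. ∎

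**Lemma 2.** Let $b$ and $c$ be bounded. If $L_b$ and $L_c$ vanish on a common sheet with $r\ge3$, then $b\simeq c$.

*Proof.* By Lemma 1 we may assume that $L_b$ vanishes simply. Then $\langle q\rangle_c=w\langle q\rangle_b$ on $Z$ for all $q\in S_2$, where $w$ is analytic. Differentiation along $\tau\in\mathcal T$ gives

$$\langle\tau q\rangle_c-w\langle\tau q\rangle_b=(\partial_\tau w)\langle q\rangle_b.$$

The left side depends only on the product $\tau q$.

Let $\langle\alpha^2\rangle_b=0$. A symmetric bilinear form of rank at least three cannot vanish on a hyperplane. So there is a $\beta$ with $\langle\alpha\beta\rangle_b=0$ and $\langle\beta^2\rangle_b\ne0$. Comparing $(\tau,q)=(\alpha^2,\beta^2)$ with $(\alpha\beta,\alpha\beta)$ yields $\partial_{\alpha^2}w=0$.

These squares $\alpha^2$ span $\mathcal T$. Indeed, the quadratic polynomial $\alpha\mapsto\langle\alpha^2\rangle_b$ is irreducible, so any quadratic form vanishing on its zeros is a multiple of it. Thus $w$ is constant.

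Now $L_c-wL_b$ vanishes on $Z$ together with its gradient. By Lemma 1 it is identically zero, and evaluation at $\Omega=0$ gives $w=1$. ∎

The next lemma shows that the kernel of the normal behaves like a set of Gaussian directions.

**Lemma 3.** In either setting, let $\langle1\rangle$ vanish simply on $Z$. Let $\Omega_0\in Z$ and $x_0\in N(\Omega_0)$. There is a scalar $\kappa_0$ such that $\langle x_0^2q\rangle=\kappa_0\langle q\rangle$ at $\Omega_0$ for all $q\in S_2$. For small $t$, the point $\Omega_0+tx_0^2$ lies in $Z$, and

$$\nu(\Omega_0+tx_0^2)=(1-2\kappa_0t)^{-1/2}\,\nu(\Omega_0).\tag{5}$$

In the complex setting, $\kappa_0=0$.

*Proof.* Fix a complement $C$ of $N(\Omega_0)$ in $S_1$. For $\Omega\in Z$ near $\Omega_0$, let $x=x(\Omega)$ be the unique element of $N(\Omega)\cap(x_0+C)$. It is analytic, and its derivative $x_\tau$ along any $\tau\in\mathcal T$ lies in $C$. Differentiating $\langle x\beta\rangle=0$ gives

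$$\langle x_\tau\beta\rangle=-\langle x\beta\tau\rangle\qquad(\beta\in S_1).\tag{6}$$

Taking $\beta=x$ shows that $\langle x^2\tau\rangle=0$ for all $\tau\in\mathcal T$. Hence there is an analytic function $\kappa$ on $Z$ with

$$\langle x^2q\rangle=\kappa\langle q\rangle\qquad(q\in S_2).\tag{7}$$

Differentiating (7) gives

$$2\langle xx_\tau q\rangle+\langle x^2q\tau\rangle=(\partial_\tau\kappa)\langle q\rangle+\kappa\langle q\tau\rangle.$$

At any given point take $\tau=x\alpha$ and $q=x\beta$, both of which are tangent. By (6) and (7),

$$\langle xx_\tau q\rangle=\kappa\langle x_\tau\beta\rangle=-\kappa^2\langle\alpha\beta\rangle,\qquad\langle q\tau\rangle=\kappa\langle\alpha\beta\rangle.$$

Therefore

$$\langle x^4\alpha\beta\rangle=3\kappa^2\langle\alpha\beta\rangle.\tag{8}$$

For $\tau=x^2$, equations (6) and (7) give $x_\tau\in N\cap C=\{0\}$. So $x$ is constant along the integral curves of the tangent field $x^2$, and the curve through $\Omega_0$ is the line $\Omega_0+tx_0^2$.

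On this line, (7) and (8) read $\dot\nu=\kappa\nu$ and $\ddot\nu=3\kappa^2\nu$. Thus $\dot\kappa=2\kappa^2$, and integration gives (5). In the complex setting the left side of (5) is entire in $t$, so $\kappa_0=0$. ∎

**Lemma 4.** Let $b$ be bounded and let $L_b$ vanish on a sheet. On a smaller sheet, $N$ consists exactly of the linear forms that vanish on $U(b)$. In particular, $r=d(b)$.

*Proof.* Let $\mu$ be the law of $b$. By Lemma 1 the normal is proportional to $\langle P\alpha\beta\rangle$ for some $P$. So every form vanishing on $U(b)$ lies in $N$. We prove the converse.

*Case $r=1$.* Apply Lemma 3 to $P\mu$, and use brackets for that measure in this paragraph. Since $\kappa=0$, polarization gives $\langle x\tilde xq\rangle=0$ for all $x,\tilde x\in N$ and $q\in S_2$. When $r=1$, the products $\tilde x\alpha$ with $\tilde x\in N$ span $\mathcal T$. Hence (6) gives $x_\tau\in N\cap C=\{0\}$ for every tangent $\tau$. So $N$ and $\mathcal T$ are constant.

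It follows that $Z$ is open in a hyperplane $\{\Omega:v'\Omega v=\lambda\}$, and $L_b$ vanishes on the whole hyperplane. If the real and imaginary parts of $v$ were linearly independent, the hyperplane would contain a real matrix. This is impossible, since $L_b>0$ at real matrices. So we may take $v$ real.

Let $x$ be real with $x'v=0$, and fix $\Omega\in Z$. Then $L_b(\Omega+ix\alpha)=0$ for all real $\alpha\in S_1$. By Fourier uniqueness, the image of $e^{b'\Omega b}\mu$ under $b\mapsto x(b)b$ is zero. This map determines whether $x(b)=0$, and it determines $bb'$ when $x(b)\neq0$. We may therefore integrate $e^{-b'\Omega b}\mathbf 1\{x(b)\ne0\}$ against the image measure. This gives $\mu\{x(b)\neq0\}=0$. Such forms $x$ span $N$.

*Case $r\ge2$.* Now $L_b$ vanishes simply, and brackets refer to $\mu$. Let $x=x(\Omega)$ be as in the proof of Lemma 3.

*Step 1: the products $P\tau$, with $P\in S_i$ and $\tau\in\mathcal T$, span $S_{i+2}$ for $i\geq1$.* It suffices to treat $i=1$. A functional on $S_3$ annihilating these products has the form $\alpha q\mapsto\lambda(\alpha)\langle q\rangle$. Symmetry gives $\lambda(\alpha)\langle\beta\gamma\rangle=\lambda(\beta)\langle\alpha\gamma\rangle$. If $\lambda\ne0$, this implies $r\le1$.

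*Step 2: a recursion.* Let $H(m,i)$ be the statement that $\langle x^mP\rangle=0$ throughout $Z$ for all $P\in S_i$. If it holds, differentiation gives

$$\langle x^mP\tau\rangle=-m\langle x^{m-1}Px_\tau\rangle\qquad(P\in S_i,\ \tau\in\mathcal T).\tag{9}$$

We have $H(1,1)$ because $x\in N$, and $H(2,2)$ because $\kappa=0$. For $m\ge2$, $H(m,m)$ implies $H(m+1,m-1)$. Together with (9) and Step 1, these two statements give $H(m+1,m+1)$. Thus $H(m,m)$ holds for all $m\ge1$.

*Step 3: higher moments.* Put $\delta=\dim(S_0\oplus S_1\oplus S_2)$. We claim that, for every $k\ge0$,

$$H(m,m+2k)\ \text{ holds for all }\ m\ge1+\delta k.\tag{10}$$

Step 2 is the case $k=0$. Assume (10) for some $k$, fix a point of $Z$, and put $i_0=1+\delta k+2k$. Define a linear functional $\Lambda$ on polynomials by

$$\Lambda(P)=\frac{(-1)^m}{m!}\langle x^mP\rangle\qquad(P\in S_{m+2k+2},\ m\ge0),$$

and by zero in lower degrees. Equation (9) says that $\Lambda\big(P(\tau-x_\tau)\big)=0$ for every homogeneous $P$ of degree at least $i_0$.

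Let $I$ be the ideal generated by the polynomials $\tau-x_\tau$, $\tau\in\mathcal T$. By Step 1, every polynomial is congruent modulo $I$ to one of degree at most two. So the quotient by $I$ has dimension at most $\delta$. For each $\alpha\in S_1$ there is therefore a monic polynomial $\rho$ of degree $\delta$ with $\rho(\alpha)\in I$. Hence $\Lambda(\alpha^i\rho(\alpha))=0$ for all $i\ge i_0$.

Put $W(t)=\sum_i\Lambda(\alpha^i)t^i$. The last relations say that $t^\delta\rho(1/t)W(t)$ is a polynomial of degree less than $i_0+\delta$. Also $W$ is entire, because $\mu$ has compact support and $\Lambda$ carries the factor $1/m!$. An entire rational function is a polynomial, so $W$ is a polynomial of degree less than $i_0+\delta$.

In particular, $\langle x^m\alpha^{m+2k+2}\rangle=0$ for $m\ge1+\delta(k+1)$. Powers of linear forms span each $S_i$, so (10) holds for $k+1$.

*Step 4: conclusion.* Fix a point of $Z$, and let $\bar x$ be the linear form conjugate to $x$. Applying (10) to $\bar x^mP$ gives

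$$\int|x(b)|^{2m}P(b)\,e^{b'\Omega b}\,\mu(db)=0\qquad(P\in S_{2k},\ m\ge1+\delta k).$$

Consider the real map $J(b)=\big(|x(b)|^2,\ |x(b)|^{2\delta}bb'\big)$. The image of $|x(b)|^2e^{b'\Omega b}\mu$ under $J$ has compact support, and all its moments vanish. It is therefore zero.

The function $e^{-b'\Omega b}\mathbf 1\{x(b)\ne0\}$ is a Borel function of $J(b)$ and is bounded on the support. Integrating it gives $\int|x(b)|^2\mu(db)=0$. So $x$ vanishes on $U(b)$. ∎

### A.2 Proof of Theorem 1

Sufficiency follows from independence: (a) and (b) equate the laws of the centred sums, and (c) equates their means.

For necessity, suppose that $\prod_jL_{b_j}=\prod_kL_{c_k}$, and let $d(b_j)\ge3$. Then $L_{b_j}$ has a zero. Otherwise, for every real $q\in S_2$, the function $t\mapsto L_{b_j}(tq)$ would be zero-free and of exponential type, hence of the form $e^{\lambda t}$ by Hadamard's theorem. Then $b_jb_j'$ would be constant, and $d(b_j)\le1$.

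A nonempty zero set of a nonzero entire function contains a sheet. By Lemma 4 we can choose one with $r\ge3$. Since the sheet is connected, some $L_{c_k}$ vanishes identically on it. Lemma 2 gives $c_k\simeq b_j$. Cancel these two factors and repeat, on either side, until no column with $d\ge3$ remains. This proves (a).

For a line or plane $U$, let $\Phi_U$ and $\Psi_U$ be the transforms of the two sums in (b). We now have $\prod_U\Phi_U=\prod_U\Psi_U$. By Lemma 4, factors attached to different subspaces cannot vanish on a common sheet. Hence $\Phi_U$ and $\Psi_U$ vanish on the same hypersurfaces with the same multiplicities. So $\Phi_U/\Psi_U=e^{u}$ for an entire function $u$ with $u(0)=0$.

By Hadamard's theorem, $u$ is linear on every complex line through the origin, so $u$ is linear. Its gradient is the difference between the means of the two sums. This proves (b). Taking expectations proves (c). ∎

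### A.3 Proofs of Theorems 2 and 3 and Corollary 3

For negative definite $\Omega$, let $M_b(\Omega)=\nabla\log L_b(\Omega)$. This is the mean of $bb'$ under the *tilted* law, proportional to $e^{b'\Omega b}\mu(db)$. All tilted moments are finite.

**Lemma 5.** If $b\not\simeq c$, then $\operatorname{rank}\big(M_b(\Omega)-M_c(\Omega)\big)\ge d(b)$ on an open dense set of negative definite $\Omega$.

*Proof.* Put $u=\log(L_b/L_c)$ and $D=\nabla u$. Since $u\to0$ as $\Omega\to0$ and $u\not\equiv0$, the maximal rank $r$ of $D$ is positive. By analyticity it is attained on an open dense set $O$.

Let $\Omega_0\in O$ and $x\in\ker D(\Omega_0)$. Apply Lemma 3, in the real setting, to $L_b-e^{u(\Omega_0)}L_c$. On its zero set, $\nu=L_bD$. Thus, along the line $\Omega_0+tx^2$, the matrix $L_bD$ equals $(1-2\kappa t)^{-1/2}$ times its initial value, for some constant $\kappa$. In particular, $x$ stays in $\ker D$.

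The matrix $D$ itself is constant along this line. To see this, extend $x$ near any point of the line to an analytic section of $\ker D$ on $O$. Differentiating $x'Dx=0$ in any direction $q$ gives $x'(\partial_qD)x=0$. By symmetry of the Hessian of $u$, this says that $\partial_{x^2}D=0$. It follows that

$$L_b(\Omega_0+tx^2)/L_b(\Omega_0)=(1-2\kappa t)^{-1/2}$$

for small $t$. So $(x'b)^2$ is a nonnegative multiple of $\chi_1^2$ under the law tilted by $\Omega_0$.

Choose $\Omega_i\to0$ in $O$ such that the kernels of $D(\Omega_i)$ converge to a subspace $N$ of dimension $g-r$. The tilted laws converge in total variation to the law of $b$. The nonnegative multiples of $\chi^2_1$ form a weakly closed family. Hence $(x'b)^2$ belongs to this family for every $x\in N$, and $d(b)\le r$. ∎

Let $\mathcal P_\Omega(t)$ be the left side of (3), computed under the law of $K$ tilted by $e^{\operatorname{tr}\Omega K}$. It depends only on $\Omega$ and the law of $K$. Its coefficients lie in the commutative ring of exterior forms of even degree.

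**Lemma 6.**

(i) If $c$ is a candidate, then $\omega(M_c(\Omega))$ is a root of $\mathcal P_\Omega$. Under Condition 2, $\mathcal P_\Omega(t)=\prod_j\big(t-\omega(M_{b_j}(\Omega))\big)$. Both statements also hold at $\Omega=0$ if $K$ has finite moments of order $n$.

(ii) If $D$ has rank at least $2n-1$, multiplication by $\omega(D)$ is injective on forms of degree at most $2n-2$.

*Proof.* (i) Let $K=cc'+R$ as in the definition of a candidate. Tilting preserves the independence of $c$ and $R$. We have $\omega(cc')^2=0$ and $\omega(R)^n=0$, and so

$$\frac{\omega(K)^m}{m!}=\frac{\omega(R)^m}{m!}+\omega(cc')\frac{\omega(R)^{m-1}}{(m-1)!}.$$

Taking tilted expectations shows that $\mathcal P_\Omega(t)$ is $t-\omega(M_c(\Omega))$ times the analogous polynomial of degree $n-1$ for $R$. Induction gives the product formula.

(ii) Let $r=\operatorname{rank}D$. After a change of basis, $\omega(D)$ is the standard symplectic form in $2r$ of the basis vectors. In the exterior algebra of these vectors, multiplication by $\omega(D)^{r-k}$ is a bijection from degree $k$ to degree $2r-k$, for $k\le r$ (Huybrechts, 2005, Proposition 1.2.30). So multiplication by $\omega(D)$ is injective there in degrees below $r$. Expand a general form in monomials of the remaining basis vectors, and apply this to each coefficient. ∎

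**Proof of Theorem 2.** Let $c_1,\dots,c_n$ be the independent columns of an equivalent model. Suppressing $\Omega$, Lemma 6(i) gives

$$\prod_i\big(t-\omega(M_{b_i})\big)=\prod_k\big(t-\omega(M_{c_k})\big).\tag{11}$$

Substituting $t=\omega(M_{b_j})$ yields $\prod_k\omega(M_{b_j}-M_{c_k})=0$. By Lemma 6(ii), at each $\Omega$ there is a $k$ with

$$\operatorname{rank}(M_{b_j}-M_{c_k})\le2n-2.\tag{12}$$

Under (a), suppose that no $c_k\simeq b_j$. The finitely many open dense sets given by Lemma 5 have a common point, and (12) fails there. This is a contradiction.

Under (b), dominated convergence shows that the assumed rank inequalities also hold for the tilted moments when $\Omega$ is near zero. For such $\Omega$, and $k$ as in (12),

$$\operatorname{rank}(M_{c_k}-M_{b_i})\ge(4n-3)-(2n-2)=2n-1\qquad(i\ne j).$$

Substituting $t=\omega(M_{c_k})$ in (11) gives $\prod_i\omega(M_{c_k}-M_{b_i})=0$. Lemma 6(ii) cancels the factors with $i\ne j$, leaving $M_{c_k}=M_{b_j}$.

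The analytic function $\prod_k\|M_{c_k}-M_{b_j}\|^2$ thus vanishes on an open set, so one factor vanishes on the whole negative definite cone. For that $k$, the ratio $L_{c_k}/L_{b_j}$ is constant and hence equal to one.

For the last assertion, cancel a matched pair and use induction. Conditions (a) and (b) continue to hold with $n-1$ in place of $n$. ∎

**Proof of Theorem 3.** (a) Suppose that $c_0,\dots,c_n$ are candidates with $d\ge2n-1$, no two of them related by $\simeq$. By Lemma 5 there is an $\Omega$ at which all differences $M_{c_i}-M_{c_k}$, $i\neq k$, have rank at least $2n-1$. Each $\omega_i=\omega(M_{c_i})$ is a root of $\mathcal P_\Omega$.

Division by a monic polynomial gives $\mathcal P_\Omega(t)=(t-\omega_0)\mathcal P_1(t)$. For $i\ge1$, the form $\mathcal P_1(\omega_i)$ has degree $2n-2$ and is annihilated by $\omega_i-\omega_0$. It is zero by Lemma 6(ii). Repeating the argument, after $n$ divisions we find that the constant polynomial $1$ has the root $\omega_n$. This is impossible.

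(b) All candidates are bounded by the same constant, so $L_{c_i}\to L_b$ locally uniformly on complex matrices. The zeros of each of these functions are zeros of $L_K$.

As in the proof of Theorem 1, $L_b$ has zeros. The singular points of the zero set of $L_K$ have codimension at least two. So there is a connected open set $V$ in which that zero set is a single sheet $Z$ on which $L_b$ vanishes. By Lemma 4 we may take $r\ge3$.

By Hurwitz's theorem, $L_{c_i}$ has a zero in $V$ for all large $i$. Its zero set in $V$ has codimension one and lies in $Z$, so it equals $Z$. Lemma 2 gives $c_i\simeq b$. ∎

**Proof of Corollary 3.** Let $\Xi$ map a tuple of positive semidefinite matrices to the coefficients of the right side of (3). It is continuous, and it is proper because one coefficient gives the sum of the matrices.

The algebraic argument for Theorem 2(b) shows that any tuple with the same image as $(M_1,\dots,M_n)$ contains every $M_j$. These are distinct, so the tuple is a permutation of them. The law of large numbers now gives consistency up to order.

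The derivative of $\Xi$ in the direction $(\dot M_j)$ is

$$-\sum_j\omega(\dot M_j)\prod_{k\ne j}\big(t-\omega(M_k)\big).$$

If this is zero, substituting $t=\omega(M_j)$ and using Lemma 6(ii) gives $\dot M_j=0$. So near the true tuple, the estimation error is at most a constant times $\|\Xi(\hat M)-\Xi(M)\|$. The latter is at most twice the sampling error of the coefficients, which is $O_P(s^{-1/2})$. ∎

### A.4 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** (a) The characteristic function of three errors, at $(v_1,v_2,v_3)$, is $L_K(-\frac12\sum_tv_tv_t')$. It therefore determines the law of $V'KV$ for every real $n\times3$ matrix $V$.

Take two models with the same law of the three errors. For almost every $V$, each column $b$ of either model has $d(V'b)=\min\{3,d(b)\}$. For each such $V$, Theorem 1 gives a bijection $\pi$ between the columns with $d\ge3$ such that $V'b_j\simeq V'c_{\pi(j)}$.

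There are finitely many bijections, so one of them works on a set of $V$ of positive measure. The transforms are analytic in $V$, so it works for all $V$. Hence $(x'b_j)^2$ and $(x'c_{\pi(j)})^2$ have the same law for every $x$. Multiply both vectors by independent fair signs and apply the Cramér–Wold theorem.

(b) Set the initial conditions and the last $l$ observations to zero. Let $A(z)=A_0-\sum_iA_iz^i$, and define

$$\gamma_0=A(1)'a,\qquad\sum_{|h|\le l}\Gamma_hz^h=A(z^{-1})'A(z).$$

Then $\Gamma_{-h}=\Gamma_h'$, and we put $\Gamma_h=0$ for $|h|>l$. The conditional density is

$$f(Y|0,\theta)=w\,\exp\Big(\gamma_0'\sum_ty_t-\frac12\sum_{t,t'}y_t'\Gamma_{t-t'}y_{t'}\Big),$$

where $w=(2\pi)^{-nT/2}|\det A_0|^Te^{-T\|a\|^2/2}$. Both $w>0$ and $\gamma=(\gamma_0,\Gamma_0,\dots,\Gamma_l)$ are continuous functions of $\phi$.

The exponent is a linear functional of $\gamma$, which we denote by $S(Y)$. We claim that $S$ has a surjective derivative at some $Y$. Let $y_t$ be the $i$-th unit vector at $t_i=(i-1)(2l+1)+1$, for $i=1,\dots,n$, and zero at other dates. All dates up to $t_n+l+1$ are free, because $T>n(2l+1)$.

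The gradient of the exponent with respect to $y_t$ equals $\gamma_0$ at $t=t_n+l+1$. At $t=t_i+h$, with $0\le h\le l$, it equals $\gamma_0$ minus the $i$-th column of $\Gamma_h$. These gradients all vanish only if $\gamma=0$, which proves the claim.

So $f_F$ gives, on an open set, the Laplace transform of the image of the measure $wF$ under $\gamma$. That image has compact support and is therefore determined.

Finally, $\gamma$ determines $\phi$. On the unit circle, the inverse of $\sum_h\Gamma_hz^h$ is the spectral density of the stationary VAR, up to a known constant. The Yule–Walker equations then give $\Sigma$ and the lag polynomial $B(z)=A_0^{-1}A(z)$. The intercept $A_0^{-1}a$ follows from $\gamma_0=B(1)'\Sigma^{-1}A_0^{-1}a$. Dividing by $w$ recovers the law of $\phi$. ∎

**Proof of Theorem 5.** The set $\mathcal F$ is compact and metrizable. The function $\log f_F(Y|X)$ is continuous in $F$. Its absolute value is at most a constant times $1+\|X\|^2+\|Y\|^2$, uniformly in $F$. By the uniform ergodic theorem, almost surely

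$$\frac1s\sum_{p\le s}\log f_F(Y_p|X_p)\longrightarrow\mathcal L(F)=E\log f_F(Y_p|X_p)$$

uniformly on $\mathcal F$, and $\mathcal L$ is continuous.

The difference $\mathcal L(F_0)-\mathcal L(F)$ is an expected Kullback–Leibler divergence, so it is nonnegative. The pair $(X_p,Y_p)$ has a positive density, since $X_p$ is a subvector of $Y_{p-1}$. If the divergence is zero, continuity therefore gives $f_F=f_{F_0}$ everywhere. Theorem 4(b), Corollary 1 and the normalization then give $F=F_0$. So $F_0$ is the unique maximizer of $\mathcal L$, which proves (a).

Let $V$ be an open neighbourhood of $F_0$. There is an $\eta>0$ with $\mathcal L\le\mathcal L(F_0)-4\eta$ outside $V$. There is also a neighbourhood $V_0$ of $F_0$ on which $\mathcal L\ge\mathcal L(F_0)-\eta$. For large $s$, the posterior mass outside $V$ is at most $e^{-s\eta}/\Pi(V_0)$. This proves (b).

For a continuous function $\psi$ on $\Theta$, the posterior mean of $\psi(\theta_p)$ is the posterior mean of

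$$\frac{\int\psi(\theta)f(Y_p|X_p,\theta)\,F(d\theta)}{f_F(Y_p|X_p)}.$$

This is a bounded continuous function of $F$, so (b) implies (c). ∎

## Appendix B: Examples

All three examples use $G=A_0^{-1}$.

### B.1 Two dimensions are not enough

Let $n=2$ and let $\xi$ be uniform on $[0,1]$. Consider the impact matrices

$$\begin{pmatrix}\cosh\xi&0\\ \sinh\xi&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&\sinh\xi\\0&\cosh\xi\end{pmatrix}.$$

Each has one constant column, so each satisfies Condition 2. In both, $\Sigma$ has diagonal entries $\cosh^2\xi$ and off-diagonal entry $\sinh\xi\cosh\xi$. The first column of the first model has $d=2$ and matches no column of the second model. Padding with zeros and adding the same independent columns to both models extends the example to any $n\geq2$.

### B.2 Normal coefficients with a common covariance matrix

Let $b_j\sim N(\beta_j,\sigma^2I_n)$ be independent, with $\beta_1,\dots,\beta_n$ linearly independent. For every fixed orthogonal $Q$, the columns of $GQ$ are again independent, and they give the same $\Sigma$. For $n\ge2$ no shock is identified, although $U(b_j)=\mathbb R^n$. So a condition on the span alone cannot work for unbounded laws. Here $d(b_j)=1$ and $\operatorname{rank}(M_j-M_k)=2$ for $j\ne k$.

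### B.3 A trivariate SVAR with no stable coefficient

Let $n=3$, and replace the normal laws of Example B.2 by uniform laws on small balls around $\beta_1,\beta_2,\beta_3$. Draw the regimes independently. No impact coefficient is zero or stable, so no equality restriction on the impact matrices is available for BK's order condition. Yet each $d(b_j)=3$, and Corollary 1 identifies the three laws among all models satisfying Condition 2.

Given $\Sigma$, the matrix $Q$ is uniformly distributed on the set of orthogonal matrices for which each column of $\Sigma_{tr}Q$ lies in its ball. This set almost surely has positive Haar measure. The realized rotation therefore remains uncertain, while its conditional distribution is identified.
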